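\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Gp}{G^{\mathrm{priv}}}
\newcommand{\kl}{D_{\operatorname{KL}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{\bfseries The price of optimizing before constraining:\\
bounded e-variables without least favorable distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a testing problem has a pair of least favorable distributions (LFDs), Saha and Ramdas showed that its optimal bounded e-variables are all non-decreasing functions of one statistic, the unconstrained log-optimal e-variable. We determine, up to universal constants, the worst-case factor in growth rate that this \emph{optimize-then-constrain} principle loses without an LFD pair, for the bounds $|E-1|\le\eta$ with $1/N\le\eta\le1$. Starting from the log-optimal e-variable, the factor has order $N$ for simple alternatives and is unbounded for composite ones. No other starting statistic restores the principle: non-decreasing transformations of the best deterministic statistic lose a factor of order $N^{1/2}$, and those of the best randomized statistic lose a factor of order $N^{1/4}$. For simple alternatives, randomization brings the factor down to order $(\log N/\log\log N)^2$, and this too is sharp.
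\end{abstract}

\section{Introduction}
An e-variable for a null hypothesis $\cP_0$ is a nonnegative random variable $E$ with $\E_P[E]\le1$ for every $P\in\cP_0$. Its quality against an alternative $\cP_1$ is usually measured by the worst-case growth rate
\[
\Gamma(E)=\inf_{Q\in\cP_1}\E_Q[\log E]
\]
\citep{grunwald2024,ramdaswang2025}. Applications often require $E$ to stay close to one. A bettor may be allowed to win or lose only a fraction $\eta$ of the current wealth in each round, and a differentially private test needs $\log E$ to have small sensitivity. The permitted range varies from one user to the next.

\citet{saha2026} found that a single statistic serves all such users, provided that the problem has a pair of least favorable distributions (LFDs). Whatever the range, the optimal bounded e-variable is a non-decreasing function of the unconstrained optimizer. They call this the \emph{optimize-then-constrain} principle, and they ask how far it extends. Many familiar problems, such as testing a bounded mean, have no LFD pair. For those, one would readily give up a constant factor in growth rate, and one would be willing to start from some statistic other than the unconstrained optimizer. This leads to the following question.
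\begin{quote}
\emph{Does every testing problem have one statistic whose non-decreasing transformations are nearly optimal under all bounds at once? If not, how much must be lost?}
\end{quote}
The answer to the first question is no, even for randomized statistics. We answer the second, up to universal constants, for bounds that are symmetric about one.

\subsection{Background and related work}
The observation $X$ takes values in a measurable space $\cX$, and $\cP_0,\cP_1$ are arbitrary nonempty sets of distributions on $\cX$. The alternative is \emph{simple} if $\cP_1=\{Q\}$. Let $U$ be uniform on $[0,1]$ and independent of $X$. A \emph{randomized statistic} is a measurable function $T=T(X,U)$ with values in the extended real line. It is \emph{deterministic} if it depends on $X$ only. For $0<\eta\le1$, define
\begin{align*}
G(\eta)&=\sup\{\Gamma(E): E\text{ is an e-variable},\ |E-1|\le\eta\},\\
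G_T(\eta)&=\sup\{\Gamma(E): E=\psi(T)\text{ is an e-variable},\ \psi\text{ is non-decreasing},\ |\psi-1|\le\eta\}.
\end{align*}
By Jensen's inequality, it makes no difference to $G$ whether $E$ may depend on $U$. In particular, $0\le G_T\le G$.

\begin{definition}
For $N\ge2$, the \emph{price} of the statistic $T$ is
\[
\rho_N(T)=\sup_{1/N\le\eta\le1}\frac{G(\eta)}{G_T(\eta)}\in[1,\infty],
\]
with the convention $0/0=1$.
\end{definition}

The statistic may depend on $\cP_0$, $\cP_1$ and $N$, and the transformation may also depend on $\eta$. Some restriction on $\psi$ is needed, since otherwise any injective encoding of the data would have price one. Monotonicity is the property that \citet{saha2026} identify as common to their solutions, and it is the hypothesis of their theorem on composite problems. It says that changing the bound never reverses the ranking of two outcomes as evidence against the null.

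A pair $(P_0^*,P_1^*)\in\cP_0\times\cP_1$ is an LFD pair if $L^*=dP_1^*/dP_0^*$ is stochastically largest under $P_0^*$ among the nulls and stochastically smallest under $P_1^*$ among the alternatives \citep{huber1965,huber1973}. In our notation, Theorems 4.1 and 6.1 of \citet{saha2026} say that $\rho_N(L^*)=1$ for all $N$. Their Proposition B.1 is the closest earlier negative result. It shows that, for a bounded-mean null, rescaling and truncating the log-optimal e-variable can be strictly suboptimal. However, the better e-variable exhibited there is again a non-decreasing function of the log-optimal one. That example therefore leaves open whether the price ever exceeds one.

Without a prescribed bound, much is known in the absence of LFDs. For a simple alternative, a log-optimal e-variable, called the numeraire, always exists \citep{larsson2025}. For composite alternatives, \citet{ram2026} prove a duality theorem for the best growth rate over all bounded e-variables. \citet{jacobsen2026} show, for simple hypotheses, that the optimal growth rate under central $\varepsilon$-differential privacy is that of a likelihood ratio clipped to a window of logarithmic width $\varepsilon$. This is one reason to care about small $\eta$. Families of e-variables that are non-decreasing functions of one statistic are called comonotonic, and \citet{blierwong2024} study them for a different purpose. Our randomized construction is related to a theorem of \citet{delbaen2019}, as explained in Section~\ref{sec:random}.

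\subsection{Our contribution}
The table gives the worst case of the price over all testing problems of the indicated type. The null is arbitrary in both columns, and all implied constants are universal.

\begin{center}
\begin{tabular}{lccl}
\toprule
Starting statistic & Simple alternative & Arbitrary alternative & \\
\midrule
Log-optimal e-variable & $\Theta(N)$ & unbounded & Theorem~\ref{thm:logopt}\\[2pt]
Best deterministic statistic & $\Theta(N^{1/2})$ & $\Theta(N^{1/2})$ & Theorem~\ref{thm:det}\\[2pt]
Best randomized statistic & $\Theta\bigl((\log N/\log\log N)^2\bigr)$ & $\Theta(N^{1/4})$ & Theorems~\ref{thm:simple}, \ref{thm:comp}\\
\bottomrule
\end{tabular}
\end{center}

\begin{enumerate}
\item \textbf{Lower bounds for every starting statistic.} The last two rows show that the LFD assumption cannot be traded for a constant factor. Optimizing a different utility first does not help, and neither does any other way of choosing the statistic. Both polynomial lower bounds in these rows involve only the two constraints $\eta=1$ and $\eta=1/N$.
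\item \textbf{Matching constructions.} Randomization is useless for any single bound, but it helps when one statistic has to serve several. It halves the exponent in general, and it replaces a polynomial loss by a polylogarithmic one for simple alternatives.
\item \textbf{Local differential privacy.} Suppose that one statistic must serve one bound together with binary private mechanisms at all levels $\varepsilon\le1$. A randomized statistic always does so within a universal constant factor, whereas deterministic statistics can lose an arbitrarily large factor (Theorem~\ref{thm:ldp}).
\end{enumerate}

\paragraph{Outline.}
Section~\ref{sec:logopt} treats the log-optimal e-variable and Section~\ref{sec:det} treats general deterministic statistics. Sections~\ref{sec:random} and~\ref{sec:simple} treat randomized statistics, for arbitrary and for simple alternatives. Section~\ref{sec:ldp} concerns privacy. Sections~\ref{sec:discussion} and~\ref{sec:conc} discuss the scope of the results and conclude. The proofs are collected in the appendix.

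\section{Starting from the log-optimal e-variable}
\label{sec:logopt}
We first take the principle literally and start from a \emph{log-optimal} e-variable, that is, a maximizer of $\Gamma$. When $\cP_1=\{Q\}$, \citet{larsson2025} prove that there is a $[0,\infty]$-valued e-variable $L$, positive $Q$-almost surely, such that
\begin{equation}
\label{eq:numeraire}
\E_Q[E/L]\le1\quad\text{for every e-variable }E.
\end{equation}
This is the numeraire, and it is log-optimal.

\begin{theorem}
\label{thm:logopt}
Let $N\ge2$.
\begin{itemize}
\item[(i)] For every null and every simple alternative, the numeraire satisfies $\rho_N(L)\le32N$.
\item[(ii)] There is a problem on four points, with a simple alternative, whose unique log-optimal e-variable $L$ has $\rho_N(L)\ge N/8$.
\item[(iii)] For every $q\in(0,1/2]$ there is a problem on four points, with a simple null and two alternatives, in which $G(1)\ge1/144$, log-optimal e-variables exist, and each of them satisfies $G_L(1)\le q$.
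\end{itemize}
Parts (ii) and (iii) remain true if non-monotone transformations are allowed.
\end{theorem}

In both examples, the log-optimal e-variable takes the same value at two outcomes that a good bounded e-variable has to tell apart. It can afford to do so because it takes an extreme value at a third outcome, and the bound forbids that value.

\section{Starting from any deterministic statistic}
\label{sec:det}
The log-optimal e-variable is not the best starting point. The optimizer for the intermediate bound $\eta=N^{-1/2}$ has a smaller worst-case price, and no deterministic choice improves on its order.

\begin{theorem}
\label{thm:det}
Let $N\ge2$.
\begin{itemize}
\item[(i)] Every testing problem has a deterministic statistic $T$ with $\rho_N(T)\le2\sqrt N$.
\item[(ii)] There is a problem on four points, with two null distributions and a simple alternative, in which every deterministic statistic $T$ has $\rho_N(T)\ge\sqrt N/96$.
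\end{itemize}
\end{theorem}

In the example, good e-variables for $\eta=1$ and for $\eta=1/N$ rank two of the outcomes in opposite orders. A deterministic statistic has to commit to one of these orders.

\section{Starting from a randomized statistic}
\label{sec:random}
A randomized statistic need not commit, because the conditional means of two non-decreasing functions of $T$ can rank the outcomes differently. In fact, \citet{delbaen2019} showed that, given enough extra randomness, every pair of integrable random variables is the conditional expectation of a comonotonic pair. His proof uses a monotone curve built on dyadic scales. The next lemma is a version for $m$ variables, with the control of range and size that we need.

\begin{lemma}
\label{lem:stair}
Let $m\ge2$, let $f_1,\dots,f_m$ be measurable functions on $\cX$ with $|f_i|\le\eta_i$, and let $s_1,\dots,s_m>0$. There are a randomized statistic $T$, an index $J$ that is uniform on $\{1,\dots,m\}$ and independent of $X$, and non-decreasing functions $\varphi_1,\dots,\varphi_m$, such that for every $i$,
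\[
|\varphi_i|\le4\eta_i,\qquad
\E[\varphi_i(T)\mid X]=\frac{f_i(X)}{2m},\qquad
\frac{|\varphi_i(T)|}{s_i}\le\frac{4|f_J(X)|}{s_J}.
\]
\end{lemma}

The functions $\varphi_i$ are staircases that never jump at the same place. The statistic encodes $f_J(X)$ in the probability of crossing one step of $\varphi_J$, and a random sign cancels the mean of the other staircases. Since the conditional means are exact multiples of the $f_i$, validity is preserved for every null. The cost is the noise that each $f_j$ adds to the other coordinates.

\begin{theorem}
\label{thm:comp}
Let $N\ge2$.
\begin{itemize}
\item[(i)] Every testing problem has a randomized statistic $T$ with $\rho_N(T)\le2^{17}N^{1/4}$.
\item[(ii)] There is a problem in which every randomized statistic $T$ has $\rho_N(T)\ge2^{-11}N^{1/4}$.
\end{itemize}
\end{theorem}

The problem in (ii) is a test of two bounded means. The sample space is $[-1,1]\times[-1/N,1/N]$, and
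\begin{equation}
\label{eq:twomeans}
\cP_0=\{P:\E_P[X_j]\le0,\ j=1,2\},\qquad
\cP_1=\{Q:\E_Q[X_j-X_j^2]\ge g_j,\ j=1,2\}
\end{equation}
for suitable $g_1,g_2>0$. Two non-decreasing functions of $T$ trace a monotone curve in the plane. If the price is small, the alternatives force this curve to come close to each of the two axes at every scale. We show that the steps of such a curve would have to grow faster than second moments permit.

\section{Randomized statistics for a simple alternative}
\label{sec:simple}
When there is only one alternative, the scales $s_i$ in Lemma~\ref{lem:stair} can be matched to it. Serving $m$ bounds then costs a factor of order $m^2$, however far apart they are.

\begin{theorem}
\label{thm:simple}
Let $N\ge2$ and let $m\ge2$ be an integer.
\begin{itemize}
\item[(i)] If $N\le m^m$, then every problem with a simple alternative has a randomized statistic $T$ with $\rho_N(T)\le2^{11}m^2$.
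\item[(ii)] If $N\ge(5m)^{6m}$, then there is a problem with a simple alternative in which every randomized statistic $T$ has $\rho_N(T)\ge2^{-65}m^2$.
\end{itemize}
Consequently, as $N\to\infty$,
\[
\sup_{(\cP_0,\{Q\})}\ \inf_T\ \rho_N(T)=\Theta\left(\Bigl(\frac{\log N}{\log\log N}\Bigr)^2\right).
\]
\end{theorem}

The lower bound is a volume argument. We test $m$ bounded means, scaled so that under the $i$th bound only the $i$th coordinate is worth betting on. If the price is less than $K$, the normalized conditional means of $m$ good e-variables come close to a large part of a parallelepiped of volume at least $(c/\sqrt K)^m$. They are also averages of points on one monotone curve in $\R^m$, and the points close to such averages occupy a volume of at most $(C/m)^m$. Hence $K$ is at least of order $m^2$.

\section{Local differential privacy}
\label{sec:ldp}
\citet{saha2026} also derive optimal binary locally private e-variables from the LFD likelihood ratio, so that one statistic serves both kinds of constraint. A binary mechanism releases $Y\sim\mathrm{Ber}(q(X))$. It is $\varepsilon$-locally differentially private if
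\begin{equation}
\label{eq:ldp}
\sup q\le e^\varepsilon\inf q\qquad\text{and}\qquad\sup(1-q)\le e^\varepsilon\inf(1-q).
\end{equation}
Let $\Gp(\varepsilon)$ be the supremum of $\Gamma(v(Y))$ over all such mechanisms and all e-variables $v(Y)$. After relabeling the outputs we may assume that $v(0)\le v(1)$. Define $\Gp_T(\varepsilon)$ in the same way, with $v(0)\le v(1)$ and $Y\sim\mathrm{Ber}(q(T))$ for a non-decreasing function $q$ satisfying \eqref{eq:ldp}.

\begin{theorem}
\label{thm:ldp}
\leavevmode
\begin{itemize}
\item[(i)] For every testing problem and every $\eta\in(0,1]$, there is a randomized statistic $T$ such that $G_T(\eta)\ge2^{-12}G(\eta)$ and $\Gp_T(\varepsilon)\ge2^{-16}\Gp(\varepsilon)$ for all $\varepsilon\in(0,1]$.
\item[(ii)] In the problem of Theorem~\ref{thm:det}(ii), every deterministic statistic $T$ satisfies
\[
\frac{G(1)}{G_T(1)}\ge\frac{\sqrt N}{96}\qquad\text{or}\qquad
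\inf_{0<\varepsilon\le1}\frac{\Gp(\varepsilon)}{\Gp_T(\varepsilon)}\ge\frac{N^{3/2}}{144}.
\]
\end{itemize}
\end{theorem}

\section{Discussion}
\label{sec:discussion}
\paragraph{Other constraints.}
The lower bounds apply to every family of constraints that contains the symmetric intervals, and in particular to the family of all intervals $[c_1,c_2]$ considered by \citet{saha2026}. Apart from Theorem~\ref{thm:ldp}(i), our upper bounds concern symmetric intervals only. We have not determined the price for asymmetric intervals, quantization or moment constraints.

\paragraph{What the upper bounds provide.}
The statistics in Theorems~\ref{thm:det}(i), \ref{thm:comp}(i) and~\ref{thm:simple}(i) are built from approximate solutions of one, four and $m$ constrained problems, respectively. They show how much a single ranking of the evidence can achieve. They do not remove the need for constrained optimization.

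\paragraph{Size of the examples.}
We have not optimized the numerical constants. In the examples of Theorems~\ref{thm:logopt}(ii), \ref{thm:det}(ii) and~\ref{thm:simple}(ii), the optimal growth rates are at least a fixed negative power of $N$. The example of Theorem~\ref{thm:comp}(ii) uses many more scales, and its parameters $g_1,g_2$ are of size $N^{-\Theta(\log N)}$.

\section{Conclusion}
\label{sec:conc}
An LFD pair provides one ordering of the sample space that is right for every bound. Without such a pair, there may be no ordering, deterministic or randomized, that is right even up to a constant factor. For symmetric bounds we have found the exact order of the worst-case loss. It is polynomial in the ratio between the loosest and the tightest bound, unless the alternative is simple and the statistic is randomized, in which case it is polylogarithmic.

\begin{thebibliography}{99}

\bibitem[Blier-Wong and Wang(2024)]{blierwong2024}
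Blier-Wong, C. and Wang, R. (2024). Improved thresholds for e-values. arXiv:2408.11307.

\bibitem[Clerico(2024)]{clerico2024}
Clerico, E. (2024). Optimal e-value testing for properly constrained hypotheses. arXiv preprint.

\bibitem[Delbaen(2019)]{delbaen2019}
Delbaen, F. (2019). Commonotonicity and $L^1$ random variables. arXiv:1905.04861.

\bibitem[Gr\"unwald et~al.(2024)]{grunwald2024}
Gr\"unwald, P., de Heide, R., and Koolen, W. (2024). Safe testing. \emph{Journal of the Royal Statistical Society, Series B}, 86(5):1091--1128.

\bibitem[Huber(1965)]{huber1965}
Huber, P.~J. (1965). A robust version of the probability ratio test. \emph{Annals of Mathematical Statistics}, 36(6):1753--1758.

\bibitem[Huber and Strassen(1973)]{huber1973}
Huber, P.~J. and Strassen, V. (1973). Minimax tests and the Neyman--Pearson lemma for capacities. \emph{Annals of Statistics}, 1(2):251--263.

\bibitem[Jacobsen et~al.(2026)]{jacobsen2026}
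Jacobsen, B., Gonzalez, T., Brown, G., Fawaz, K., and Ramdas, A. (2026). Optimal rates for differentially private hypothesis testing with e-values. arXiv:2605.28952.

\bibitem[Larsson et~al.(2025a)]{larsson2025}
Larsson, M., Ramdas, A., and Ruf, J. (2025a). The numeraire e-variable and reverse information projection. \emph{Annals of Statistics}, 53(3):1015--1043.

\bibitem[Larsson et~al.(2025b)]{larsson2025b}
Larsson, M., Ramdas, A., and Ruf, J. (2025b). Testing hypotheses generated by constraints. arXiv preprint.

\bibitem[Ram et~al.(2026)]{ram2026}
Ram, A., Larsson, M., Ruf, J., and Ramdas, A. (2026). Strong duality for the GROW criterion. arXiv:2606.24768.

\bibitem[Ramdas and Wang(2025)]{ramdaswang2025}
Ramdas, A. and Wang, R. (2025). Hypothesis testing with e-values. \emph{Foundations and Trends in Statistics}. arXiv:2410.23614.

\bibitem[Saha and Ramdas(2026)]{saha2026}
Saha, A. and Ramdas, A. (2026). Optimal e-variables under constraints. arXiv:2604.21680.

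\bibitem[van der Vaart and Wellner(1996)]{vdvw1996}
van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\end{thebibliography}

\appendix

\section{Omitted proofs}

\subsection{Preliminaries}
We repeatedly use the elementary inequalities
\begin{equation}
\label{eq:log}
\log(1+z)\le z-z^2/4\quad(|z|\le1),\qquad\log(1+z)\ge z-z^2\quad(z\ge-1/2).
\end{equation}
Concavity of the logarithm gives $\Gamma(1+cf)\ge c\,\Gamma(1+f)$ for $0<c\le1$. Hence
\begin{equation}
\label{eq:shrink}
G(c\eta)\ge c\,G(\eta),\qquad G_T(c\eta)\ge c\,G_T(\eta).
\end{equation}
Both functions are also non-decreasing. Thus $G$ is either identically zero, in which case every price is one, or positive everywhere. In proofs of upper bounds on the price we assume the latter.

Call a function $f$ on $\cX$ \emph{$\eta$-good} if $|f|\le\eta$, $1+f$ is an e-variable, and $\Gamma(1+f)\ge G(\eta)/2$. Such functions exist for every $\eta$, and by \eqref{eq:log} they satisfy
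\begin{equation}
\label{eq:good}
\E_Q[f]\ge G(\eta)/2+\E_Q[f^2]/4\qquad\text{for all }Q\in\cP_1.
\end{equation}

Conditional expectations given $X=x$ always mean integrals over $U$, so they are defined at every $x$. The affine majorant in the next lemma is a special case of the results of \citet{clerico2024} and \citet{larsson2025b}. We include the short proof.

\begin{lemma}
\label{lem:affine}
Let $\cX=\prod_{j=1}^m[-M_j,M_j]$ with $M_j>0$, and let $\cP_0=\{P:\E_P[X_j]\le0\text{ for all }j\}$. Suppose that $1+h(X,U)$ is an e-variable with $|h|\le\eta\le1$, and put $H(x)=\E[h\mid X=x]$. Then there is a linear function $\ell(x)=\sum_j\lambda_jx_j$ with
\[
H\le\ell\text{ on }\cX,\qquad\lambda_j\ge0,\qquad\sum_j\lambda_jM_j\le\eta.
\]
If $Q$ is a distribution with $\E_Q[\log(1+h)]\ge0$, and $\gamma=\E_Q[\ell]$, then
\begin{equation}
\label{eq:slack}
\E_Q[\log(1+h)]\le\gamma,\qquad\E_Q[h^2]\le4\gamma,\qquad\E_Q|\ell-H|\le\gamma.
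\end{equation}
\end{lemma}

\begin{proof}
Validity under the finitely supported nulls says that the convex hull of $\{(x,H(x)):x\in\cX\}$ is disjoint from the convex set $\{(v,t):v\le0,\ t>0\}\subset\R^m\times\R$. By separation, there is $(\lambda,c)\ne0$ such that $cH(x)-\lambda\cdot x\le ct-\lambda\cdot v$ for all $x\in\cX$, $v\le0$ and $t>0$. This forces $c\ge0$, $\lambda\ge0$ and $cH(x)\le\lambda\cdot x$. If $c=0$, then $\lambda\cdot x\ge0$ on $\cX$, so $\lambda=0$, which is excluded. We may therefore normalize $c=1$. Evaluating at $x=(-M_1,\dots,-M_m)$ gives $\sum_j\lambda_jM_j\le\eta$. Finally, \eqref{eq:log} gives
\[
0\le\E_Q[\log(1+h)]\le\gamma-\E_Q[\ell-H]-\E_Q[h^2]/4,
\]
which implies \eqref{eq:slack}.
\end{proof}

In the examples on $\cX=\{1,2,3,4\}$, we write functions and distributions as vectors, and
\[
P_\circ=(1/4,\,1/4,\,1/2,\,0).
\]

\subsection{Omitted proofs from Section~\ref{sec:logopt}}
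\begin{proof}[Proof of Theorem~\ref{thm:logopt}]
\textbf{Part (i).} We truncate and shrink the numeraire. A similar device is applied to the likelihood ratio of two simple hypotheses by \citet{jacobsen2026}.

Put $Z=1/L$ and $d=1-\E_Q[Z]$. By \eqref{eq:numeraire}, $d\ge0$, and every e-variable $1+f$ with $|f|\le1$ has $\E_Q[fZ]\le d$. With \eqref{eq:log}, this yields
\[
\Gamma(1+f)\le d+\E_Q[f(1-Z)-f^2/4]\le d+\E_Q\bigl[\min\{(1-Z)^2,|1-Z|\}\bigr].
\]
Let $w=\min\{L-1,2\}$ and $r=w+Z-1$. On $\{L\le3\}$ we have $r=(1-Z)^2/Z=w^2/L$, and on $\{L>3\}$ we have $r=1+Z$. In both cases,
\[
\min\{(1-Z)^2,|1-Z|\}\le2r\qquad\text{and}\qquad w^2\le4r.
\]
(For the first inequality, use the first term of the minimum if $Z\le2$ and the second if $Z>2$.) Since $\E_Q[w]=\E_Q[r]+d$, we obtain $G(1)\le2\E_Q[w]$ and $\E_Q[w^2]\le4\E_Q[w]$.

Now $1+w/8$ is a non-decreasing function of $L$, and it is an e-variable because $w\le L-1$. By \eqref{eq:log},
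\[
G_L(1)\ge\E_Q[w]/8-\E_Q[w^2]/64\ge\E_Q[w]/16\ge G(1)/32.
\]
For $\eta\ge1/N$, \eqref{eq:shrink} gives $G_L(\eta)\ge G(1)/(32N)\ge G(\eta)/(32N)$.

\textbf{Part (ii).} Let $\delta=1/N$, and take $\cP_0=\{P_\circ,P'\}$ and $\cP_1=\{Q\}$ with
\[
P'=\frac{(1,0,0,\delta)}{1+\delta},\qquad
Q=\Bigl(\frac{1+\delta}4,\frac{1+\delta}4,\frac{1-\delta}2,0\Bigr).
\]
The vector $L=(1+\delta,1+\delta,1-\delta,0)$ has mean one under both nulls and equals $dQ/dP_\circ$ on $\{1,2,3\}$. It is therefore log-optimal, and every log-optimal e-variable agrees with it on $\{1,2,3\}$. Validity under $P'$ then forces the value zero at the point $4$.

Let the e-variable $1+h$ be any function of $L$ with $|h|\le\delta$, so that $h(1)=h(2)$. Validity under $P'$ gives $h(1)\le\delta^2$, and validity under $P_\circ$ gives $h(3)\le-h(1)$. Hence
\[
\Gamma(1+h)\le\E_Q[h]\le\delta h(1)\le\delta^3.
\]
On the other hand, $f=(0,\delta/2,-\delta/4,0)$ has mean zero under both nulls, $\E_Q[f]=\delta^2/4$, and $\E_Q[f^2]=\delta^2(3+\delta)/32\le\delta^2/8$. Thus $G(\delta)\ge\delta^2/8$, and $\rho_N(L)\ge N/8$.

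\textbf{Part (iii).} Take $\cP_0=\{P_\circ\}$ and $\cP_1=\{Q,Q'\}$ with
\[
Q=\Bigl(\frac38,\frac38,\frac14,0\Bigr),\qquad Q'=\Bigl(0,\frac{1-q}2,\frac{1-q}2,q\Bigr).
\]
Every e-variable has $\E_Q[\log E]\le\kl(Q\|P_\circ)$, with equality exactly when $E=(3/2,3/2,1/2,M)$ for some $M$. For large $M$, such a vector also has $\E_{Q'}[\log E]\ge\kl(Q\|P_\circ)$. So log-optimal e-variables exist, and all of them have this form. If the e-variable $1+h$ is a function of one of them and $|h|\le1$, then $h(1)=h(2)$, and
\[
\Gamma(1+h)\le\E_{Q'}[h]=(1-q)\E_{P_\circ}[h]+qh(4)\le q.
\]
The function $f=(-1,3,-1,0)/36$ has mean zero under $P_\circ$ and mean at least $1/72$ under both alternatives, and $f^2\le1/144$. Hence $G(1)\ge1/144$.
\end{proof}

\subsection{Omitted proofs from Section~\ref{sec:det}}
\begin{proof}[Proof of Theorem~\ref{thm:det}]
\textbf{Part (i).} Let $\eta_0=N^{-1/2}$ and let $T$ be an $\eta_0$-good function, so that $G_T(\eta_0)\ge G(\eta_0)/2$. We apply \eqref{eq:shrink}. For $\eta_0\le\eta\le1$, it gives $G(\eta)\le\sqrt N\,G(\eta_0)\le2\sqrt N\,G_T(\eta)$. For $1/N\le\eta\le\eta_0$, it gives $G_T(\eta)\ge G_T(\eta_0)/\sqrt N\ge G(\eta)/(2\sqrt N)$.

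\textbf{Part (ii).} Let $\delta=1/(6N)$, $\theta=N^{-1/4}$, $y=(1,-1,0,0)$ and $w=(-1,-1,1,0)$. Under $P_\circ$, the functions $1,y,w$ are orthogonal, with second moments $1,1/2,1$. Take $\cP_0=\{P_\circ,P'\}$ and $\cP_1=\{Q\}$, where, with products taken pointwise,
\[
P'=\frac{\bigl(1+(y+\theta w)/2\bigr)P_\circ+(0,0,0,\delta)}{1+\delta},\qquad
Q=\bigl(1+\delta(y+2\theta w)\bigr)P_\circ.
\]
These are probability vectors, and $P_\circ/2\le Q\le3P_\circ/2$. For a function $h\ge-1$, write $c=\E_{P_\circ}[h]$, $\alpha=\E_{P_\circ}[hy]=(h(1)-h(2))/4$ and $\beta=\E_{P_\circ}[hw]$. Then $\E_Q[h]=c+\delta(\alpha+2\theta\beta)$, and $1+h$ is an e-variable if and only if
\begin{equation}
\label{eq:valid4}
c\le0\qquad\text{and}\qquad c+(\alpha+\theta\beta)/2+\delta h(4)\le0.
\end{equation}

The functions $f_1=(\delta/3,-\delta/3,0,-1/2)$ and $f_2=\delta\theta(w-2\theta y)/9$ satisfy \eqref{eq:valid4}, and $|f_2|\le1/N$. Their means under $Q$ are $\delta^2/6$ and $\delta^2\theta^2/9$. Their second moments under $Q$ are at most $\delta^2/12$ and $\delta^2\theta^2/18$. Therefore
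\[
G(1)\ge\delta^2/12,\qquad G(1/N)\ge\delta^2\theta^2/18.
\]

Let $T$ be deterministic, and let the e-variable $1+h$ be a non-decreasing function of $T$ with $|h|\le\eta\le1$.

\emph{Case 1: $T(1)\le T(2)$.} Then $\alpha\le0$. Since $\E_Q[h^2]\ge\E_{P_\circ}[h^2]/2\ge\beta^2/2$, we get
\[
\Gamma(1+h)\le2\delta\theta\beta-\beta^2/8\le8\delta^2\theta^2.
\]
Thus $G(1)/G_T(1)\ge1/(96\theta^2)=\sqrt N/96$.

\emph{Case 2: $T(1)>T(2)$.} Then $\alpha\ge0$, and \eqref{eq:valid4} gives
\begin{equation}
\label{eq:case2}
\E_Q[h]\le c+2\delta(\alpha+\theta\beta)\le(1-4\delta)c+4\delta^2\eta\le4\delta^2\eta.
\end{equation}
Thus $G(1/N)/G_T(1/N)\ge N\theta^2/72=\sqrt N/72$.
\end{proof}

\subsection{Omitted proofs from Section~\ref{sec:random}}
\begin{proof}[Proof of Lemma~\ref{lem:stair}]
Let $\varphi_i$ be the odd function that is given for $t>0$ by
\[
\varphi_i(t)=\min\bigl\{4\eta_i,\ s_i2^{\lfloor\log_2t-i/m\rfloor}\bigr\}.
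\]
It is non-decreasing and bounded in absolute value by $4\eta_i$. Condition on $X=x$ and $J=j$. If $f_j(x)=0$, set $T=0$. Otherwise, let $\sigma$ be the sign of $f_j(x)$, let $k$ be the integer with $|f_j(x)|\le s_j2^k<2|f_j(x)|$, and put
\[
p=\frac{|f_j(x)|}{s_j2^k},\qquad t^-=2^{k+1+(j-1)/m},\qquad t^+=2^{k+1+j/m}.
\]
Let $T$ equal $-\sigma t^-$, $\sigma t^-$ and $\sigma t^+$ with probabilities $1/2$, $(1-p)/2$ and $p/2$. All these random choices can be made measurably from $U$. By oddness,
\[
\E[\varphi_i(T)\mid X=x,J=j]=\frac{\sigma p}2\bigl(\varphi_i(t^+)-\varphi_i(t^-)\bigr).
\]
If $i\ne j$, then $\lfloor(j-i)/m\rfloor=\lfloor(j-i-1)/m\rfloor$, so this is zero. If $i=j$, the minimum with $4\eta_j$ is inactive because $s_j2^{k+1}<4\eta_j$. The difference is then $s_j2^{k+1}-s_j2^k$, and the conditional mean is $f_j(x)/2$. Averaging over $j$ gives the second claim. Finally, $\lfloor\log_2t^+-i/m\rfloor\le k+1$ for every $i$, so $|\varphi_i(T)|/s_i\le2^{k+1}\le4|f_j(x)|/s_j$.
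\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}(i)]
Let $\theta=N^{-1/4}$. For $i=1,\dots,4$, let $\eta_i=\theta^{i-1}$ and $s_i=\eta_i^{1/3}$, and let $f_i$ be $\eta_i$-good. To pay for the noise caused by $f_j$, we add a multiple of $f_j$ to every bet. Put
\[
c_{ij}=\min\{\eta_i/\eta_j,\ s_i/s_j\},\qquad F_i=\sum_{j=1}^4c_{ij}f_j.
\]
Then $|F_i|\le4\eta_i$ and $|F_i|/s_i\le\sum_j|f_j|/s_j$, and $F_i$ has nonpositive mean under every null. The ratio $r=s_i/s_j$ lies in $[\theta,1/\theta]$, so $\theta r^2\le\min\{r^3,r\}=c_{ij}$.

Apply Lemma~\ref{lem:stair} to $F_1,\dots,F_4$ with the scales $s_i$. We obtain $|\varphi_i|\le16\eta_i$, $\E[\varphi_i(T)\mid X]=F_i/8$ and, by the Cauchy--Schwarz inequality,
\[
\varphi_i(T)^2\le16s_i^2\Bigl(\sum_j\frac{|f_j|}{s_j}\Bigr)^2\le64\sum_j\frac{s_i^2}{s_j^2}f_j^2\le\frac{64}\theta\sum_jc_{ij}f_j^2.
\]
For every $Q\in\cP_1$, \eqref{eq:good} now gives $\E_Q[\varphi_i(T)^2]\le256\,\E_Q[F_i]/\theta$ and $\E_Q[F_i]\ge G(\eta_i)/2$.

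Let $\kappa=2^{-12}\theta$ and $E_i=1+\kappa\varphi_i(T)$. This is an e-variable with $|E_i-1|\le\theta\eta_i/256$, and
\[
\E_Q[\log E_i]\ge\Bigl(\frac\kappa8-\frac{256\kappa^2}\theta\Bigr)\E_Q[F_i]=\frac\kappa{16}\E_Q[F_i]\ge2^{-17}\theta\,G(\eta_i).
\]
Hence $G_T(\eta)\ge2^{-17}\theta\,G(\eta)$ for $\eta\in[\theta\eta_i,\eta_i]$. These four intervals cover $[1/N,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}(ii)]
Consider the problem \eqref{eq:twomeans} with
\[
\theta=N^{-1/4},\quad n=\lceil\log_2N\rceil,\quad\sigma_1=\frac1{16N},\quad\sigma_0=\frac{\sigma_1}{N^{n+1}},\quad g_1=\frac{\sigma_0^2}N,\quad g_2=\theta^2g_1.
\]
Write $\eta_1=1$ and $\eta_2=1/N$. The e-variables $1+X_i/2$ show that $G(\eta_i)\ge g_i/2$.

Let $\kappa=256\theta$, and suppose for a contradiction that $\rho_N(T)<1/(8\kappa)=2^{-11}N^{1/4}$. Then $\kappa<1$, and there are non-decreasing functions $h_1,h_2$ with $|h_i|\le\eta_i$ such that $1+h_i(T)$ is an e-variable with growth rate at least $4\kappa g_i$. Let $H_i(x)=\E[h_i(T)\mid X=x]$. Lemma~\ref{lem:affine} provides majorants $\ell_i(x)=\alpha_ix_1+\beta_ix_2$ of $H_i$ with
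\[
\alpha_i,\beta_i\ge0,\qquad\alpha_i+\beta_i/N\le\eta_i.
\]
In particular, $\alpha_1\le1$, $\alpha_2\le\theta^4$ and $\alpha_2+\beta_2\le1$.

\textbf{Step 1: Conditional moments at every scale.}
Let $\sigma\in[\sigma_0,\sigma_1]$, and put $x_\sigma=(\sigma,2g_2)$ and $x'_\sigma=(2g_1,\sigma)$. The distribution with mass $1/2+\sigma$ at $x_\sigma$ and mass $1/2-\sigma$ at $(-\sigma,2g_2)$ belongs to $\cP_1$. Under it, the mean of $\ell_i$ is $2\alpha_i\sigma^2+2\beta_ig_2\le2\sigma^2\eta_i$, because $g_2\le\sigma^2/N$. Since $x_\sigma$ has mass at least $1/2$, \eqref{eq:slack} gives
\begin{equation}
\label{eq:first}
H_i(x_\sigma)\ge\alpha_i\sigma-4\sigma^2\eta_i,\qquad\E[h_i(T)^2\mid X=x_\sigma]\le16\sigma^2\eta_i.
\end{equation}
The distribution with mass $1/2+\sigma$ at $x'_\sigma$ and mass $1/2-\sigma$ at $(2g_1,-\sigma)$ also belongs to $\cP_1$. Under it, the mean of $\ell_i$ is at most $2\sigma^2(\alpha_i+\beta_i)$. Therefore
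\begin{equation}
\label{eq:second}
H_i(x'_\sigma)\ge\beta_i\sigma-4\sigma^2(\alpha_i+\beta_i),\qquad\E[h_i(T)^2\mid X=x'_\sigma]\le16\sigma^2(\alpha_i+\beta_i).
\end{equation}

\textbf{Step 2: Each e-variable bets on its own coordinate.}
If $\beta_1\ge1$, then $\alpha_1+\beta_1\le2\beta_1$. As $\sigma\le1/32$, \eqref{eq:second} and Jensen's inequality give $(3\beta_1\sigma/4)^2\le32\beta_1\sigma^2$. So $\beta_1\le57$ in all cases.

The point mass at $(2g_1,2g_2)$ belongs to $\cP_1$, so \eqref{eq:slack} gives $4\kappa g_i\le2\alpha_ig_1+2\beta_ig_2$. It follows that
\[
\alpha_1\ge2\kappa-57\theta^2\ge\kappa,\qquad\beta_2\ge2\kappa-\theta^2\ge\kappa.
\]

\textbf{Step 3: Points on a monotone curve.}
Let $a=\max\{h_1,0\}$ and $b=\max\{h_2,0\}$, which are non-decreasing. Put
\[
B=(192/\kappa)^2=\tfrac9{16}\sqrt N,\qquad s=\kappa\sigma/6,\qquad s_0=\kappa\sigma_0/6.
\]
Then $1\le B\le\sqrt{N/2}$ and $Bs^2=2^{10}\sigma^2$, and $s$ ranges over $I=[s_0,N^{n+1}s_0]$. Since $4\sigma\le\kappa/2$ and $16\cdot58\le2^{10}$, Steps 1 and 2 show that
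\begin{align*}
&\text{given }X=x_\sigma:&&\E[a(T)]\ge3s,&&\E[a(T)^2]\le Bs^2,&&\E[b(T)^2]\le Bs^2/N;\\
&\text{given }X=x'_\sigma:&&\E[b(T)]\ge3s,&&\E[b(T)^2]\le Bs^2,&&\E[a(T)^2]\le Bs^2.
\end{align*}
By the first line, the function $a/s-1-(a^2+Nb^2)/(Bs^2)$ has nonnegative mean, so it is nonnegative at some point. By the second line, the same is true of $b/s-1-(a^2+b^2)/(Bs^2)$. Hence, for every $s\in I$:
\begin{itemize}
\item[(A)] there is $t$ with $s<a(t)\le Bs$ and $b(t)^2\le Bs\,a(t)/N$;
\item[(B)] there is $t$ with $s<b(t)\le Bs$ and $a(t)^2\le Bs\,b(t)$.
\end{itemize}

\textbf{Step 4: Alternating between the two kinds of points.}
Put $v_0=s_0$. For $k=0,\dots,n$, take $t_k$ from (B) with $s=v_k$, and set $u_k=(Bv_kb(t_k))^{1/2}$. Then take $t'_k$ from (A) with $s=u_k$, and set $v_{k+1}=(Bu_ka(t'_k)/N)^{1/2}$. By construction,
\[
v_k\le u_k\le Bv_k,\qquad a(t_k)\le u_k<a(t'_k),\qquad b(t'_k)\le v_{k+1}\le u_k.
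\]
The middle inequalities imply $t_k<t'_k$, so that $v_k<b(t_k)\le b(t'_k)\le v_{k+1}$. Consequently,
\begin{equation}
\label{eq:ratios}
1<v_{k+1}/v_k\le B\qquad\text{and}\qquad u_k^2\le Bv_kv_{k+1}.
\end{equation}
By induction, all values of $s$ used in this construction lie in $[s_0,B^{n+1}s_0]\subset I$, so the construction is legitimate.

For $k<n$ we also have $b(t_{k+1})>v_{k+1}\ge b(t'_k)$. Hence $t'_k<t_{k+1}$, and $a(t'_k)\le a(t_{k+1})\le u_{k+1}$. Thus $v_{k+1}^2\le Bu_ku_{k+1}/N$. Squaring this inequality and using \eqref{eq:ratios} twice, we find
\[
v_{k+1}^2\le(B^2/N)^2\,v_kv_{k+2}\le v_kv_{k+2}/4.
\]
So the ratio $v_{k+1}/v_k$ is multiplied by at least four at each step. It follows that $v_{n+1}/v_n>4^n\ge N^2>B$, which contradicts \eqref{eq:ratios}.
\end{proof}

\subsection{Omitted proofs from Section~\ref{sec:simple}}
\begin{proof}[Proof of Theorem~\ref{thm:simple}(i)]
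For $i=1,\dots,m$, let $\eta_i=m^{1-i}$, let $f_i$ be $\eta_i$-good, and put $\mu_i=\E_Q[f_i]$. By \eqref{eq:good}, $\mu_i\ge G(\eta_i)/2>0$ and $\E_Q[f_i^2]\le4\mu_i$. Lemma~\ref{lem:stair} with $s_i=\sqrt{\mu_i}$ gives
\[
\E_Q[\varphi_i(T)]=\frac{\mu_i}{2m},\qquad
\E_Q[\varphi_i(T)^2]\le\frac{16\mu_i}m\sum_{j=1}^m\frac{\E_Q[f_j^2]}{\mu_j}\le64\mu_i.
\]
The variable $E_i=1+\varphi_i(T)/(256m)$ is an e-variable with $|E_i-1|\le\eta_i/(64m)$, and
\[
\Gamma(E_i)\ge\frac{\mu_i}{512m^2}-\frac{\mu_i}{1024m^2}\ge\frac{G(\eta_i)}{2^{11}m^2}.
\]
Hence $G_T(\eta)\ge G(\eta)/(2^{11}m^2)$ for $\eta\in[\eta_i/m,\eta_i]$. These intervals cover $[m^{-m},1]\supset[1/N,1]$.
\end{proof}

The lower bound rests on a covering lemma. Its proof adapts the classical entropy bound for monotone functions \citep[Theorem 2.7.5]{vdvw1996}.

\begin{lemma}
\label{lem:cover}
Let $u$ be a bounded map from the extended real line to $\R^m$ with non-decreasing coordinates. The set
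\[
\Bigl\{\int u\,d\nu:\ \nu\text{ is a probability measure},\ \int\|u\|_2^2\,d\nu\le16m\Bigr\}
\]
can be covered by $2^{16m}$ balls of radius $2^{11}$ in the $\ell_1$ norm.
\end{lemma}

\begin{proof}
Let $r(t)=m^{-1}\sum_iu_i(t)$. By monotonicity, $\|u(t)-u(t')\|_1=m|r(t)-r(t')|$. So $u=w\circ r$ for a map $w$ on the range of $r$ that is $m$-Lipschitz in the $\ell_1$ norm. Extend $w$ to $\R$ with the same Lipschitz constant: continuously to the closure of the range, affinely across its gaps, and by constants outside. Then $\|w'\|_1\le m$ almost everywhere. With $S_\pm(z)=\nu(\pm r>z)$, Fubini's theorem gives
\begin{equation}
\label{eq:tails}
\int u\,d\nu=w(0)+\int_0^\infty\bigl(w'(z)S_+(z)-w'(-z)S_-(z)\bigr)\,dz.
\end{equation}
It therefore suffices to find $2^{8m}$ functions such that each of $S_+$ and $S_-$ is within $2^{10}/m$ of one of them in $L^1[0,\infty)$. Substituting pairs of these functions into \eqref{eq:tails} then gives the centers of the balls.

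Consider a non-increasing function with values in $[0,y]$ on a half-open interval of length $l$. Split the interval into $n\ge1$ equal cells. On each cell, replace the function by its value at the left endpoint, rounded down to a multiple of $y/n$. The $L^1$ error is at most $2ly/n$, and there are at most $\binom{2n}n\le4^n$ possible results. For $n=0$ we use the zero function, with error at most $ly$. Thus, for any $x>0$, the choice $n=\lfloor x\rfloor$ gives an error of at most $4ly/x$ with at most $4^x$ possible results.

Since $\int r^2\,d\nu\le16$, we have $S_\pm(z)\le\min\{1,16/z^2\}$. On the interval $[2^k-1,2^{k+1}-1)$, $k\ge0$, we may therefore take $l=2^k$ and $y=64\cdot4^{-k}$. Choose $x=m2^{-k/2}$, so that the error on this interval is at most $256\cdot2^{-k/2}/m$. As $\sum_{k\ge0}2^{-k/2}<4$, the total error is at most $2^{10}/m$, and the total number of results is at most $4^{4m}$.
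\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simple}(ii)]
Let $R=25m^2$, and for $j=1,\dots,m$ put
\[
\delta_j=R^{-2m-1-j},\qquad M_j=R^{2m+1-2j},\qquad\eta_j=\delta_jM_j=R^{-3j}\in[1/N,1].
\]
Let $\cX$ and $\cP_0$ be as in Lemma~\ref{lem:affine}. Under the alternative $Q$, let $X_j=\delta_j+\xi_j$, where the $\xi_j$ are independent and uniform on $[-1,1]$. The e-variable $1+\delta_jX_j$ shows that
\[
G(\eta_j)\ge\delta_j^2-\delta_j^2(1/3+\delta_j^2)\ge\delta_j^2/2.
\]

Let $K=2^{-64}m^2$, and suppose for a contradiction that $\rho_N(T)<K/2$. Then there are non-decreasing functions $h_i$ with $|h_i|\le\eta_i$ such that $1+h_i(T)$ is an e-variable with growth rate at least $\delta_i^2/K$. Let $H_i$, $\ell_i(x)=\sum_j\lambda_{ij}x_j$ and $\gamma_i=\E_Q[\ell_i]=\sum_j\lambda_{ij}\delta_j$ be given by Lemma~\ref{lem:affine}. Since $\delta_j\le M_j$, that lemma yields
\begin{equation}
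\label{eq:gamma}
\delta_i^2/K\le\gamma_i\le\eta_i\le R^{-3},\qquad\lambda_{ij}\le\eta_i/M_j.
\end{equation}

\textbf{Step 1: The coefficient matrix is nearly diagonal.}
By \eqref{eq:slack} and the Cauchy--Schwarz inequality,
\[
\lambda_{ij}/3=\E_Q[\xi_j\ell_i(X)]\le\E_Q[\xi_jh_i(T)]+\E_Q|\ell_i-H_i|\le(4\gamma_i/3)^{1/2}+\gamma_i.
\]
As $\gamma_i\le R^{-3}$, this gives $\lambda_{ij}\le4\sqrt{\gamma_i}$. Together with \eqref{eq:gamma}, we obtain
\begin{align*}
\lambda_{ij}\delta_j&\le4\sqrt{\gamma_i}\,\delta_iR^{i-j}\le4\sqrt K\,\gamma_iR^{i-j}&&\text{for }j>i,\\
\lambda_{ij}\delta_j&\le\eta_i\delta_j/M_j=\delta_i^2R^{j-i}\le K\gamma_iR^{j-i}&&\text{for }j<i.
\end{align*}
The nonnegative matrix $W_{ij}=\lambda_{ij}\delta_j/\gamma_i$ has row sums one. In each row, its off-diagonal entries add up to at most $(K+4\sqrt K)/(R-1)\le1/4$. By Gershgorin's theorem, all its eigenvalues have modulus at least $1/2$. The matrix $A_{ij}=\lambda_{ij}/\sqrt{\gamma_i}$ therefore satisfies
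\begin{equation}
\label{eq:det}
|\det A|=|\det W|\prod_{i=1}^m\frac{\sqrt{\gamma_i}}{\delta_i}\ge2^{-m}K^{-m/2}.
\end{equation}

\textbf{Step 2: Comparing volumes.}
Let $u_i=h_i/\sqrt{\gamma_i}$ and $V(x)=\E[u(T)\mid X=x]$. By \eqref{eq:slack} and \eqref{eq:gamma},
\[
\E_Q\|u(T)\|_2^2\le4m,\qquad\E_Q\|AX-V(X)\|_1\le\sum_i\sqrt{\gamma_i}\le1.
\]
Let $S$ be the set of points $x$ in the cube supporting $Q$ at which
\[
\E\bigl[\|u(T)\|_2^2\mid X=x\bigr]\le16m\qquad\text{and}\qquad\|Ax-V(x)\|_1\le4.
\]
Markov's inequality gives $Q(S)\ge1/2$, so $S$ has volume at least $2^{m-1}$. By \eqref{eq:det}, the image $AS$ has volume at least $K^{-m/2}/2$.

On the other hand, Lemma~\ref{lem:cover} applies to the points $V(x)$ with $x\in S$. So $AS$ is covered by $2^{16m}$ balls of radius $2^{12}$ in the $\ell_1$ norm. Each of these has volume $2^{13m}/m!\le(2^{13}e/m)^m$. Hence
\[
\frac12\Bigl(\frac{2^{32}}m\Bigr)^m=\frac{K^{-m/2}}2\le\Bigl(\frac{2^{29}e}m\Bigr)^m.
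\]
This says that $(8/e)^m\le2$, which is false. Part (ii) follows.

Finally, the least $m$ allowed in (i) and the greatest $m$ allowed in (ii) both have order $\log N/\log\log N$. This proves the last assertion of the theorem.
\end{proof}

\subsection{Omitted proofs from Section~\ref{sec:ldp}}
\begin{proof}[Proof of Theorem~\ref{thm:ldp}]
The \emph{gap} of a test $\pi$ with values in $[0,1]$ is $\inf_{Q\in\cP_1}\E_Q[\pi]-\sup_{P\in\cP_0}\E_P[\pi]$. Let $\tau$ be the supremum of the gaps of all tests based on $X$, and let $\tau_T$ be the supremum over tests that are non-decreasing functions of $T$. We claim that, for $0<\varepsilon\le1$,
\begin{equation}
\label{eq:privgap}
\varepsilon^2\tau^2/3\le\Gp(\varepsilon)\le3\varepsilon^2\tau^2,\qquad
\varepsilon^2\tau_T^2/3\le\Gp_T(\varepsilon)\le3\varepsilon^2\tau_T^2.
\end{equation}
This is the usual comparison between private and total variation separation. The two statements have the same proof, so we prove the first.

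A constant $q$ gives no positive growth. For a nonconstant $q$, put $q_-=\inf q$, $q_+=\sup q$, $p_0=\sup_{P\in\cP_0}\E_P[q]$ and $p_1=\inf_{Q\in\cP_1}\E_Q[q]$. As $v(0)\le v(1)$, the variable $v(Y)$ is an e-variable exactly when it is one for $\mathrm{Ber}(p_0)$, and its growth rate is the one under $\mathrm{Ber}(p_1)$. The best growth rate for this $q$ is thus zero if $p_1\le p_0$, and $\kl(\mathrm{Ber}(p_1)\|\mathrm{Ber}(p_0))$ otherwise. We have $p_1-p_0\le(q_+-q_-)\tau$, and \eqref{eq:ldp} gives $q_+-q_-\le(e^\varepsilon-1)\min\{q_-,1-q_+\}$. So, if $p_1>p_0$,
\[
\kl(\mathrm{Ber}(p_1)\|\mathrm{Ber}(p_0))\le\frac{(p_1-p_0)^2}{p_0(1-p_0)}\le\frac{(q_+-q_-)^2\tau^2}{q_-(1-q_+)}\le(e^\varepsilon-1)^2\tau^2\le3\varepsilon^2\tau^2.
\]
Conversely, if $\pi$ has gap $\Delta>0$, then $q=(1+(e^\varepsilon-1)\pi)/(1+e^\varepsilon)$ satisfies \eqref{eq:ldp} and has $p_1-p_0=\Delta\tanh(\varepsilon/2)\ge0.46\,\varepsilon\Delta$. Pinsker's inequality gives a growth rate of at least $\varepsilon^2\Delta^2/3$. This proves \eqref{eq:privgap}.

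\textbf{Part (i).} If $\tau=0$, then $G$ and $\Gp$ vanish and there is nothing to prove. Otherwise, let $f_2$ be a test with gap at least $\tau/2$. Betting a small multiple of $f_2-\sup_{P\in\cP_0}\E_P[f_2]$ shows that $g=G(\eta)/2$ is positive. Let $f_1$ be $\eta$-good. Apply Lemma~\ref{lem:stair} with $m=2$, $(\eta_1,\eta_2)=(\eta,1)$ and $(s_1,s_2)=(1,g^{-1/2})$.

The test $(4+\varphi_2(T))/8$ has conditional mean $1/2+f_2/32$, so $\tau_T\ge\tau/64$. By \eqref{eq:privgap}, $\Gp_T(\varepsilon)\ge\Gp(\varepsilon)/(9\cdot64^2)\ge2^{-16}\Gp(\varepsilon)$.

Next, $\E[\varphi_1(T)^2\mid X]\le8(f_1^2+g)$. By \eqref{eq:good}, $\E_Q[\varphi_1(T)^2]\le32\,\E_Q[f_1]$ for every $Q\in\cP_1$. The e-variable $E=1+\varphi_1(T)/256$ has $|E-1|\le\eta/64$ and
\[
\E_Q[\log E]\ge(2^{-10}-2^{-11})\,\E_Q[f_1]\ge2^{-12}G(\eta).
\]

\textbf{Part (ii).} We use the notation from the proof of Theorem~\ref{thm:det}(ii). In Case 1, the first inequality was proved there. In Case 2, let $\pi$ be a test that is a non-decreasing function of $T$. Applying \eqref{eq:case2} to $h=\pi-\max_{P\in\cP_0}\E_P[\pi]$ shows that $\tau_T\le4\delta^2$. The test $1/2+(w-2\theta y)/6$ has gap $\delta\theta/6$. Hence $\tau/\tau_T\ge\theta/(24\delta)=N^{3/4}/4$, and \eqref{eq:privgap} gives the second inequality.
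\end{proof}

\end{document}
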